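# Quantum Statistical Complexity Is Not Additive: Collective Memory Advantage from a Shared Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum statistical complexity $C_q$ is the least memory entropy of a time-homogeneous quantum model that generates a process exactly. It is usually read as the memory needed per copy when many independent copies are generated. We show that it can overstate this cost by a factor approaching $3/2$. For every $\eta>0$ there is a process with a finite $\epsilon$-machine and statistical complexity $C_\mu\ge1/\eta$ such that every model of one copy, pure or mixed and of any dimension, has entropy at least $C_\mu-\eta$, while pure-state models of sufficiently many copies need at most $(2/3+\eta)C_\mu$ per copy. For other processes in the same family, two copies cost at most $5/3+\eta$ times as much as one, at all Rényi orders in $[0,1]$ simultaneously. The saving comes from a clock that the copies share. For classical generative models, the same mechanism gives an unbounded ratio.

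## I. Introduction

A machine that generates a correlated sequence must carry information from each step to the next. Among classical predictive models, the least memory is used by the $\epsilon$-machine, whose state entropy is the statistical complexity $C_\mu$ [1]. Quantum models can use less [2, 3], and the least entropy they allow is the quantum statistical complexity $C_q$ [4].

An entropy becomes a physical cost when many copies are compressed together. Accordingly, $C_q$ is interpreted as the number of qubits per copy required to generate many independent realizations [4]. Its definition, however, optimizes over models of one realization. Loomis and Crutchfield [5] showed that quantum models, unlike $\epsilon$-machines, need not have an optimum common to all memory measures. They suggested that single-realization models might also fail to capture the many-realization cost. Deciding this requires a lower bound valid for all models of a process. Exact values of $C_q$ are known in few cases [4], complex phases can improve on the standard construction [6], and recent general bounds concern dimension rather than entropy [7, 8].

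The closest additivity results concern a static quantity, the entanglement of purification [9]. After numerical evidence [10], its nonadditivity was recently proved [11, 12]. Violations at Rényi orders below one are also known for classical two-bit states [13]. These results concern one bipartite state with arbitrary purifying systems. They do not address pure-state models of processes, which discard nothing but their output.

Here we show that $C_q$ is not additive, and that the violation can be a fixed fraction of an arbitrarily large memory. Quantum advantage can even be *activated*: almost absent for one copy, it can approach a third of $C_\mu$ for many. The cause is dynamical. Our processes have small quantum encodings that must change at every step, although the output is stationary. A model must therefore store which encoding is current. For one copy this clock uses up the saving, but any number of copies can share it. Most of the work lies in proving that no single-copy model avoids the cost.

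## II. Memory and additivity

Processes are stationary and have finite alphabets. Logarithms are base two, and $h$ is the binary entropy. We write $\mathbb P^{\otimes n}$ for $n$ independent copies of $\mathbb P$ emitted in parallel.

**Definition 1 (Quantum model).** A *quantum model* [14] consists of a separable Hilbert space, completely positive maps $\mathcal E_y$ indexed by the symbols and summing to a channel, and a stationary state $\rho$ of that channel. It generates $\mathbb P(w)=\operatorname{tr}\mathcal E_w(\rho)$, where $\mathcal E_w=\mathcal E_{y_t}\circ\dots\circ\mathcal E_{y_1}$ for $w=y_1\dots y_t$. Its memories are the Rényi entropies $S_\alpha(\rho)$, with $S=S_1$.

**Definition 2 (Pure-state model).** A quantum model is a *pure-state model* [5] if each $\mathcal E_y$ has one Kraus operator $K_y$, the stationary state is unique, and the space is spanned by finitely many unit vectors satisfying $K_y|\psi_r\rangle\propto|\psi_{f(r,y)}\rangle$ for some function $f$.

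Let $C_q^{(\alpha)}(\mathbb P)$ be the infimum of $S_\alpha$ over pure-state models of $\mathbb P$, and let $C_q=C_q^{(1)}$. The memory rate of parallel generation is
$$\overline C_q(\mathbb P)=\inf_n \frac1n C_q(\mathbb P^{\otimes n}).$$

Our quantum upper bounds use pure-state models whose memory is a function of the past output. Our lower bound holds for all quantum models. The results therefore persist if $C_q$ is defined using any intermediate class.

## III. Shuffle processes and clocks

**Definition 3 (Shuffle process).** Fix a finite set $X$, a set $\Gamma$ of permutations of $X$, a conditional distribution $T(y|x)$, a number $p\in(0,1)$, and a small $\delta>0$. The machine has an *idle* state and *active* states $x\in X$.

1. When idle, with probability $p\delta/(1-p)$ it *prepares* a uniformly random $x$, announcing it and moving to it. Otherwise it emits a blank.
2. In state $x$, with probability $1-\delta$ it *shuffles*: it emits a uniformly random $\gamma\in\Gamma$ and moves to $\gamma x$.
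3. In state $x$, with probability $\delta$ it *tests*: it emits $y$ with law $T(\cdot|x)$ and becomes idle.

The four kinds of symbol are distinct. The machine is unifilar, irreducible and aperiodic. Its stationary weights are $1-p$ on the idle state and $p/|X|$ on each active state.

A classical example shows what a clock can do. It uses the familiar difficulty of realizing rotations with hidden Markov models [15].

**Proposition 1 (Generative nonadditivity).** *For every $L\ge3$ and $p\in(0,1)$ there is a shuffle process all of whose finite stationary hidden Markov models have state entropy at least $(p/5)\log L$, while $n$ copies have a hidden Markov model with at most $4^nL$ states.*

*Proof.* Let $X=\mathbb Z_L$ and $\xi=e^{2\pi i/L}$. The only shuffle is $x\mapsto x+1$, and the test emits $y=\pm1$ with mean $\operatorname{Re}\xi^x/2$.

For $n$ copies, keep one clock $c\in\mathbb Z_L$ that advances at every step. The point $\xi^x/2$ lies in the triangle with vertices $\xi^ce^{2\pi ij/3}$. On preparing $x$, a copy stores an index $j$ drawn from the barycentric weights of this point. A test emits $y$ with mean equal to the real part of the current $j$th vertex. Given the clock, the copies are independent and have the correct law. Each uses four states.

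For the lower bound, take any model of one copy and condition on being active. Let $r$ be the hidden state. Put $W=y\xi^{-t}$, where $t$ shuffles precede the next test $y$, and let $m(r)=\mathbb E[W|r]$. Then $|m|\le1$ and $\mathbb E|m|\ge|\mathbb E\,W\xi^{-x}|=1/4$.

Let $W'$ equal $\xi^{-1}m(r')$ if the next step is a shuffle to hidden state $r'$, and $y$ otherwise. By stationarity, the law of $W'$ is within total variation $\delta$ of that of $\xi^{-1}m(r)$. Since $\mathbb E[W'|r]=m(r)$, we get $\mathbb E|W'-m(r)|^2\le\delta$.

Thus, along any sequence of models with $\delta\to0$, every weak limit of the law of $m(r)$ is invariant under multiplication by $\xi$. It has mass greater than $1/5$ outside some disc around zero. Divide the exterior into $L$ equal sectors, choosing all boundaries to have measure zero. The limiting entropy of this partition exceeds $(\log L)/5$. The claim follows for small $\delta$. $\square$

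A qubit can perform this rotation without a clock. For quantum models we need a symmetry that no small quantum memory can perform.

## IV. Collective quantum advantage

Let $k$ be an odd prime, $q=3^k$ and $\ell=\log q$. Let $F\subset E$ be fields with $q$ and $q^k$ elements. Write $\operatorname{Tr}:E\to\mathbb F_3$ for the field trace, $\omega=e^{2\pi i/3}$, and $\chi(t)=\omega^{\operatorname{Tr}t}$. Fix $\zeta\in E^\times$ of order
$$L=\frac{q^k-1}{q-1}.$$
Then $q^{k-1}\le L\le q^k$ and $3\nmid L$.

For $\lambda\in F$ and $c\in E^\times$, define
$$B_\lambda=\begin{pmatrix}\lambda&0&0\\0&\lambda^3&\lambda\\0&\lambda&0\end{pmatrix},\qquad A_c=\begin{pmatrix}0&0&c\\0&0&0\\-c^{-1}&0&0\end{pmatrix},\qquad \Delta=\operatorname{diag}(1,\zeta,\zeta).$$
In characteristic three, $\lambda\mapsto B_\lambda$ is additive. The matrix $\Delta$ commutes with $B_\lambda$, and direct calculation gives
$$\det B_\lambda=-\lambda^3,\qquad \det(A_c+B_\lambda)=0,\qquad \Delta A_{\zeta c}\Delta^{-1}=A_c.\tag{1}$$
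The second identity will supply the compression. The third shows how the compression changes with time.

Let $Z$ be the group of additive maps $F\to\mathbb F_3$, so that $|Z|=q$. For $u,v\in E^3$, define $\langle u,v\rangle\in Z$ by $\langle u,v\rangle(\lambda)=\operatorname{Tr}(u^\top B_\lambda v)$. On $X=E^3\times Z$, consider the permutations
$$\nu_{a,b,z}(u,s)=(u+a,\ s+z+\langle u,b\rangle),\qquad R(u,s)=(\Delta u,s),$$
where $a,b\in E^3$ and $z\in Z$.

The maps $\nu_{a,b,z}$ form a group $N$ whose order is a power of three. We identify $z$ with $\nu_{0,0,z}$. Then
$$[\nu_{a,b,z},\nu_{a',b',z'}]=\langle a',b\rangle-\langle a,b'\rangle,\qquad R\,\nu_{a,b,z}R^{-1}=\nu_{\Delta a,\Delta^{-1}b,z}.\tag{2}$$
Let $G$ be the group generated by $N$ and $R$. The subgroup $N$ is normal of index $L$, and $Z$ is central.

**Definition 4 (Cubic Process).** The *Cubic Process* $\mathbb P_{k,p,\delta}$ is the shuffle process on $X$ with $\Gamma=RN$. Its test, in state $(u,s)$, emits $(v,\,s+\langle u,v\rangle)$ for a uniformly random $v\in E^3$.

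Since $B_1$ is invertible, different states have different test distributions. The defining machine is therefore the $\epsilon$-machine, and
$$C_\mu=h(p)+p(3k+1)\ell.\tag{3}$$

For each $c$, let $\mathcal F_c$ be the span of the functions
$$f^c_{\lambda,v}(u,s)=\omega^{s(\lambda)}\chi\big(u^\top(A_c+B_\lambda)v\big),\qquad \lambda\in F,\ v\in E^3.$$

**Lemma 1 (Moving encodings).** *The space $\mathcal F_c$ has dimension at most $D=q^{2k+1}$. It contains the following functions of $x=(u,s)$:*

1. *$\chi(u^\top A_cv)\,\mathbf 1[z=s+\langle u,v\rangle]$, for every $v$ and $z$;*
2. *$\chi(u^\top A_cb)\,f(R\nu_{a,b,z}x)$, for every $a,b,z$ and $f\in\mathcal F_{\zeta c}$.*

*Proof.* For each $\lambda$, Eq. (1) allows at most $|E|^2$ values of $(A_c+B_\lambda)v$. This bounds the dimension. The first function equals $q^{-1}\sum_\lambda\omega^{-z(\lambda)}f^c_{\lambda,v}$. For the second, Eq. (1) gives $f^{\zeta c}_{\lambda,v}\circ R=f^c_{\lambda,\Delta v}$. Substitution then shows that $\chi(u^\top A_cb)f^c_{\lambda,v}(\nu_{a,b,z}x)$ is a constant multiple of $f^c_{\lambda,v+b}(x)$. $\square$

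**Theorem 1 (Collective advantage).** *For every $n\ge1$, the process $\mathbb P_{k,p,\delta}^{\otimes n}$ has a pure-state model with*
$$S\le n(C_\mu-pk\ell)+k\ell,\qquad S_0\le(2n+1)(k+1)\ell.$$

*Proof.* Run $n$ copies of the $\epsilon$-machine with one clock $c\in\langle\zeta\rangle$. Let $\circ$ be the state in which all copies are idle. The clock is set to $1$ on leaving $\circ$, multiplied by $\zeta$ at each later step, and discarded on returning to $\circ$. This is a finite irreducible unifilar machine. Write $r$ for its states and $f(r,y)$ for its update function.

Following the use of transition phases in Ref. [6], give each transition an amplitude $\operatorname{amp}(y|r)$. This is the square root of its probability times one phase for each active copy. A copy in state $(u,s)$ contributes $\chi(u^\top A_cb)$ if it emits the shuffle $R\nu_{a,b,z}$, and $\chi(u^\top A_cv)$ if it emits the test $(v,z)$. Amplitudes multiply along words.

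Take words as an orthonormal basis. Let $|\psi_\circ\rangle$ be the empty word and, for $r\ne\circ$, let
$$|\psi_r\rangle=\sum_w\operatorname{amp}(w|r)\,|w\rangle,$$
summed over words that lead from $r$ to $\circ$ for the first time. These are unit vectors because return is certain.

Let $K_y$ remove an initial $y$ from a word and annihilate words beginning with another symbol. On the empty word, set $K_y|\psi_\circ\rangle=\operatorname{amp}(y|\circ)|\psi_{f(\circ,y)}\rangle$. Then, for all $r$,
$$K_y|\psi_r\rangle=\operatorname{amp}(y|r)\,|\psi_{f(r,y)}\rangle.$$
A symbol emitted from $\circ$ is never emitted from another state. Sorting words by their first symbol therefore gives $\sum_yK_y^\dagger K_y=I$ on the span of the $|\psi_r\rangle$. From any state on this span the memory almost surely reaches $|\psi_\circ\rangle$, so the stationary state is unique. We have a pure-state model of the required process.

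Now fix the clock value $c$ and a nonempty set $J$ of active copies. For a fixed word $w$, the amplitude depends on the state $x_i$ of copy $i\in J$ only through that copy's initial shuffles and first test. Apply Lemma 1 backwards from each such test. The amplitude is then a constant times $\prod_{i\in J}f_i(x_i)$, with every $f_i\in\mathcal F_c$. Hence the memory vectors with given $(c,J)$ span at most $D^{|J|}$ dimensions.

The stationary state is a mixture over $(c,J)$, so
$$S\le\log L+nh(p)+np\log D,\qquad S_0\le\log L+n\log(1+D).$$
The claims follow from Eq. (3), $L\le q^k$ and $1+D\le q^{2k+2}$. $\square$

## V. Near-minimality of the $\epsilon$-machine

When tests are rare, a model must survive long runs of shuffles. We first isolate what remains as $\delta\to0$.

**Definition 5 (Ideal shuffler).** An *ideal shuffler* consists of completely positive maps $\mathcal E_\gamma$, $\gamma\in\Gamma$, summing to a channel on a separable Hilbert space, and states $\rho_x$, $x\in X$, whose average $\sigma$ is faithful. They must satisfy:

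1. $\sum_\gamma\mathcal E_\gamma(\rho_{\gamma^{-1}x})=\rho_x$;
2. $\operatorname{tr}\mathcal E_w(\sigma)=|\Gamma|^{-t}$ for every $w\in\Gamma^t$;
3. $\rho_x\rho_{zx}=0$ for every nonzero $z\in Z$.

**Lemma 2 (Rare tests).** *Fix $k$, $p$ and a finite number $\Lambda$. If $\mathbb P_{k,p,\delta}$ has a quantum model with $S\le h(p)+p\Lambda$ for arbitrarily small $\delta$, then there is an ideal shuffler with $S(\sigma)\le\Lambda$.*

Appendix A gives the proof, a compactness argument.

Next we show that $G$ acts on part of the memory. Symmetry plays a similar role in forcing degenerate entanglement spectra for matrix product states [16, 17]. Here only the output probabilities are symmetric, and the memory may anticipate future shuffles, so a separate argument is needed. We use the following known result, given in Ref. [18] for finite dimension and Ref. [19] for separable spaces.

**Fixed-point theorem.** *Suppose a channel on a separable Hilbert space has a faithful invariant state. Then the space decomposes as $\bigoplus_i\mathcal H_i\otimes\mathcal J_i$, so that the commutant of the Kraus operators and their adjoints is $\bigoplus_i\mathcal B(\mathcal H_i)\otimes I$. There are faithful states $\beta_i$ on $\mathcal J_i$ such that every invariant state has the form $\bigoplus_i\tau_i\otimes\beta_i$.*

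**Lemma 3 (Symmetry of the memory).** *Given an ideal shuffler, there are an algebra $\mathfrak A=\bigoplus_i\mathcal B(\mathcal H_i)$, an action $\alpha$ of $G$ on $\mathfrak A$ by automorphisms, and an invariant density operator $\tau\in\mathfrak A$ with $S(\tau)\le S(\sigma)$. There are also projections $P_x\in\mathfrak A$ with $\alpha_gP_x=P_{gx}$ and $P_xP_{zx}=0$ for nonzero $z\in Z$, such that $\tau$ is a mixture of states each supported on some $P_x$.*

*Proof.* Let $K_{\gamma j}$ be Kraus operators of $\mathcal E_\gamma$. Adjoin a register $\mathbb C^G$, and consider the channel with Kraus operators $K_{\gamma j}\otimes|\gamma g\rangle\langle g|$, indexed by $\gamma$, $j$ and $g$. The state $\sigma\otimes I/|G|$ is faithful and invariant. Let $\mathfrak A$ be the commutant in the fixed-point theorem.

Each $I\otimes|g\rangle\langle g|$ is a sum of terms $K^\dagger K$, so it commutes with $\mathfrak A$. Elements of $\mathfrak A$ thus have the form $f=\sum_gf(g)\otimes|g\rangle\langle g|$, and they satisfy
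$$K_{\gamma j}f(g)=f(\gamma g)K_{\gamma j}.\tag{4}$$
Right translations permute the Kraus operators. Hence $(\alpha_{g'}f)(g)=f(gg')$ defines an action on $\mathfrak A$.

The projection $I\otimes|1\rangle\langle1|$ acts only on the factors $\mathcal J_i$. Compressing $\sigma\otimes I/|G|$ by it gives $\sigma\otimes|1\rangle\langle1|=\bigoplus_i\tau_i\otimes\beta_i'$, with normalized $\beta_i'$. Put $\tau=\bigoplus_i\tau_i$. Then $S(\tau)\le S(\sigma)$, and $\tau$ is the density of the state $\varphi(f)=\operatorname{tr}[\sigma f(1)]$.

To prove that $\varphi$ is invariant, let $w=\gamma_1\dots\gamma_t$ be uniformly random, and put $[w]=\gamma_t\cdots\gamma_1$. By property 2,
$$\varphi_w(f)=|\Gamma|^t\operatorname{tr}\big[\mathcal E_w(\sigma)f([w])\big]$$
is a state on $\mathfrak A$. Equation (4) and completeness give $\mathbb E_\gamma\varphi_{w\gamma}(f)=\varphi_w(f)$. So $\varphi_w(f)$ is a bounded martingale, and its increments tend to zero in mean.

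Stationarity of $\sigma$ gives $\varphi(f)=\mathbb E_w\varphi_w(\alpha_{[w]^{-1}}f)$ for every $t$. Using this at lengths $t+1$ and $t$, we obtain
$$\big|\varphi(f)-\mathbb E_\gamma\varphi(\alpha_{\gamma^{-1}}f)\big|\le\sum_{g\in G}\mathbb E\big|\varphi_{w\gamma}(\alpha_gf)-\varphi_w(\alpha_gf)\big|\longrightarrow0.$$
Thus $\varphi=\mathbb E_\gamma\,\varphi\circ\alpha_{\gamma^{-1}}$. Since $\gamma^{-1}$ is uniform on $R^{-1}N=NR^{-1}$, this shows first that $\varphi$ is $N$-invariant and then that it is $R$-invariant.

Finally, property 1 makes $|G|^{-1}\sum_g\rho_{gx}\otimes|g\rangle\langle g|$ an invariant state. Its support projection $P_x$ belongs to $\mathfrak A$ because the $\beta_i$ are faithful. By construction $\alpha_gP_x=P_{gx}$. Property 3 and centrality of $Z$ give $P_xP_{zx}=0$. The states $f\mapsto\operatorname{tr}[\rho_xf(1)]$ are supported on $P_x$ and average to $\varphi$. $\square$

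Regard $V=N/Z=E^3\oplus E^3$ as a vector space of dimension $6k^2$ over $\mathbb F_3$. Evaluating the commutator (2) at $\lambda$ gives the alternating form
$$\Omega_\lambda\big((a,b),(a',b')\big)=\operatorname{Tr}\big(a'^\top B_\lambda b-a^\top B_\lambda b'\big),$$
which is nondegenerate for $\lambda\ne0$. For any alternating form $\theta$ on $V$, define
$$\kappa(\theta)=\frac{\log3}{2q}\sum_{\lambda\in F}\operatorname{rank}(\theta+\Omega_\lambda).$$

**Lemma 4 (Ranks).** *Every $\theta$ satisfies $\kappa(\theta)\ge2k\ell$. If $\theta$ is invariant under some $R^j\ne1$, then $\kappa(\theta)\ge(3k-1)\ell$.*

Appendix B gives the proof.

**Lemma 5 (Entropy of a shuffler).** *Every ideal shuffler has $S(\sigma)\ge(3k-1)\ell$.*

*Proof.* The group $G$ permutes the blocks of $\mathfrak A$ in Lemma 3. By concavity, it suffices to bound the entropy of the normalized part of $\tau$ on each orbit of nonzero weight. Fix a block $\mathcal B(\mathcal H_1)$ in such an orbit, with stabilizer $G_0$ and normalized density $\tau_1$. The entropy on the orbit is
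$$\Sigma=\log[G:G_0]+S(\tau_1).$$
The group $G_0$ acts on $\mathcal H_1$ by a projective unitary representation $U$ that commutes with $\tau_1$.

Put $N_0=N\cap G_0$. For $z\in Z\cap G_0$ and $\nu\in N_0$, the commutator of $U_z$ and $U_\nu$ is a scalar, multiplicative in each argument. Let $N_1$ consist of those $\nu$ for which all these scalars equal one. Then $[N_0:N_1]\le q$. Let $V_1$ be the image of $N_1$ in $V$.

*Case 1: $Z\not\subset N_1$.* Some $\lambda\ne0$ annihilates $Z\cap N_1$, which contains all commutators of $N_1$. Thus $V_1$ is isotropic for $\Omega_\lambda$, and $[V:V_1]\ge q^{3k}$. It follows that
$$[G:G_0]\ge[N:N_0]\ge[N:N_1]/q\ge q^{3k-1},$$
as required.

*Case 2: $Z\subset N_1$.* The $U_z$ commute, so we may rescale them to an ordinary representation. Let $\mathcal H^\lambda$ be the eigenspace on which $U_z=\omega^{z(\lambda)}$. For $z\ne0$, the operator $U_z$ carries the range of each $P_x$ in this block to an orthogonal subspace. Hence $\operatorname{tr}(\tau_1U_z)=0$, and every $\mathcal H^\lambda$ has weight $1/q$.

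Each $\mathcal H^\lambda$ carries a projective representation of $V_1$. On $\mathcal H^0$, write its commutators as $\omega^{\theta(\nu,\nu')}$, where $\theta$ is an alternating form on $V_1$. On all of $\mathcal H_1$, the commutator of $U_\nu$ and $U_{\nu'}$ is a scalar times $U_{[\nu,\nu']}$. The commutator form on $\mathcal H^\lambda$ is therefore $\theta+\Omega_\lambda$, restricted to $V_1$.

If this form has rank $2j$, the representation contains $j$ mutually commuting pairs of qutrit Weyl operators. Every nonzero invariant subspace then has dimension at least $3^j$. This applies to the eigenspaces of $\tau_1$ in $\mathcal H^\lambda$, so the normalized state there has entropy at least $j\log3$.

Extend $\theta$ to an alternating form on $V$ in any way. Restriction to $V_1$ lowers a rank by at most twice the codimension. Therefore
$$S(\tau_1)\ge\ell+\kappa(\theta)-\log[V:V_1].$$
Also,
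$$[G:G_0]=[G:G_0N]\,[N:N_0]\ge[G:G_0N]\,[V:V_1]/q.$$
Combining the two estimates,
$$\Sigma\ge\log[G:G_0N]+\kappa(\theta).\tag{5}$$

If $G_0\subset N$, the memory contains the whole clock. Equation (5) and Lemma 4 give $\Sigma\ge\log L+2k\ell\ge(3k-1)\ell$.

Otherwise choose $g\in G_0\setminus N$. Replacing $g$ by $g^{|N|}$, we may assume that its order divides $L$. The scalar commutator of $U_g$ with each $U_z$ has order dividing both $3$ and $L$, so it equals one. Thus $g$ normalizes $N_1$ and $U_g$ preserves $\mathcal H^0$. Consequently, $g$ preserves $V_1$ and the form $\theta$ on it.

By Maschke's theorem, $V_1$ has a $g$-invariant complement. Extend $\theta$ by placing this complement in its radical. The extension is invariant under $g$, which acts on $V$ as some $R^j\ne1$. Equation (5) and Lemma 4 again give $\Sigma\ge(3k-1)\ell$. $\square$

**Theorem 2 (Single-copy bound).** *For every odd prime $k$ and $p\in(0,1)$ there is $\delta_0>0$ such that, for $0<\delta<\delta_0$, every quantum model of $\mathbb P_{k,p,\delta}$ has*
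$$S\ge h(p)+p(3k-2)\ell=C_\mu-3p\ell.$$

*Proof.* Otherwise Lemma 2 gives an ideal shuffler with $S(\sigma)\le(3k-2)\ell$, contradicting Lemma 5. $\square$

## VI. Nonadditivity and activation

A single copy saves at most $3p\ell$ bits over the $\epsilon$-machine. Many copies save nearly $pk\ell$ bits each. Two choices of $p$ turn this into the main result.

**Theorem 3 (Activation and nonadditivity).** *Let $\eta>0$.*

1. *There is a process with a finite $\epsilon$-machine such that*
$$C_\mu\ge1/\eta,\qquad C_q\ge C_\mu-\eta,\qquad \overline C_q\le\left(\tfrac23+\eta\right)C_\mu.$$
2. *There is a process $\mathbb P$ with a finite $\epsilon$-machine and $C_q\ge1/\eta$ such that, for all $n\ge1$ and $\alpha\in[0,1]$,*
$$C_q^{(\alpha)}(\mathbb P^{\otimes n})\le(1+\eta)\,\frac{2n+1}{3}\,C_q^{(\alpha)}(\mathbb P).$$

*Both statements also hold when the infima range over all quantum models.*

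*Proof.* In each part, choose $\delta$ as in Theorem 2, and recall that $\ell=k\log3$.

For part 1, take $p=k^{-3/2}$. As $k\to\infty$, we have $3p\ell\to0$, $C_\mu\to\infty$ and $pk\ell/C_\mu\to1/3$. Theorem 2 gives $C_q\ge C_\mu-3p\ell$, and Theorem 1 gives $\overline C_q\le C_\mu-pk\ell$.

For part 2, take $p=1-1/k$. Since $S_1\le S_\alpha\le S_0$, the same theorems give
$$C_q^{(\alpha)}(\mathbb P)\ge(3k-5)\ell,\qquad C_q^{(\alpha)}(\mathbb P^{\otimes n})\le(2n+1)(k+1)\ell.$$
Take $k$ large. $\square$

## VII. Concluding remarks

Comparing models of one copy with models of many has shown that:

1. $C_q$ is not in general the memory rate of parallel generation, confirming the possibility raised in Ref. [5].
2. A process can have arbitrarily little quantum advantage alone and arbitrarily much per copy in parallel.
3. For classical generative models, the single-copy cost can exceed the parallel rate by an unbounded factor.

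The examples have large alphabets, and our compactness argument gives no explicit value for $\delta_0$. We have not determined $\overline C_q$ for the Cubic Process, nor whether $C_q/\overline C_q$ is bounded over all processes. The entropy of the $q$-machine [3] is additive and bounds $C_q$ from above. An unbounded ratio would therefore require processes whose $q$-machines are suboptimal by an unbounded factor.

## Appendix A: The limit of rare tests

We prove Lemma 2. Take a model of $\mathbb P_{k,p,\delta}$ with stationary state $\rho$. Let $\tilde\rho_x$ be the sum of $\mathcal E_w(\rho)$ over words that consist of one preparation followed by zero or more shuffles and that end in state $x$. Let $\tilde\rho_\circ$ be the sum of $\mathcal E_y(\rho)$ over blank and test symbols.

Iterate stationarity and sort words by their last symbol that is not a shuffle. Words consisting only of shuffles have vanishing total weight, so $\rho=\tilde\rho_\circ+\sum_x\tilde\rho_x$. Each $\tilde\rho_x$ has trace $p/|X|$, and its normalization $\rho_x$ generates the future of causal state $x$. Let $\sigma$ be the average of the $\rho_x$.

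The next symbol distinguishes idle from active with certainty, so the corresponding operators have orthogonal supports. Hence
$$S(\rho)\ge h(p)+pS(\sigma).$$
The output up to the first test likewise distinguishes $x$ from $zx$ for $z\ne0$, because $z$ commutes with all shuffles. Thus property 3 holds. By construction,
$$\rho_x-\sum_\gamma\mathcal E_\gamma(\rho_{\gamma^{-1}x})\ \text{ is positive with trace }\delta,\qquad \operatorname{tr}\mathcal E_w(\sigma)=\Big(\frac{1-\delta}{|\Gamma|}\Big)^{t}\quad(w\in\Gamma^t).\tag{6}$$
In particular, $\sum_\gamma\mathcal E_\gamma(\sigma)\le\sigma$, so the shuffle maps restrict to the support of $\sigma$.

Now take models with $\delta_j\to0$ and $S(\sigma^{(j)})\le\Lambda$. Embed these supports in one Hilbert space so that each $\sigma^{(j)}$ is diagonal, with nonincreasing eigenvalues. The $i$th eigenvalue is at most $1/i$. The eigenvalues beyond position $m$ therefore sum to at most $\Lambda/\log m$. It follows that any sequence with $0\le Y_j\le C\sigma^{(j)}$, for a constant $C$, has a subsequence converging in trace norm.

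Pass to a subsequence on which every $\rho_x^{(j)}$ converges. From now on, $\rho_x$ and $\sigma$ denote the limits. Fatou's lemma gives $S(\sigma)\le\Lambda$.

If $v$ is a finitely supported vector in the support of $\sigma$, then $|v\rangle\langle v|\le C_v\sigma^{(j)}$ for large $j$. The same bound holds for $\mathcal E^{(j)}_\gamma(|v\rangle\langle v|)$. By polarization and a diagonal argument, we may assume that the maps converge on every matrix unit in this support. Their limits extend to completely positive, trace-nonincreasing maps $\mathcal E_\gamma$ on the support of $\sigma$.

If $Y_j\to Y$ in trace norm and $Y$ is supported there, approximation by finite matrices shows that $\mathcal E_\gamma^{(j)}(Y_j)\to\mathcal E_\gamma(Y)$. Equation (6) now gives properties 1 and 2, and property 3 passes to the limit. Finally, $\sum_\gamma\mathcal E_\gamma$ is trace-nonincreasing and fixes the faithful state $\sigma$, so it is a channel. $\square$

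## Appendix B: Rank estimates

We prove Lemma 4.

*Arbitrary forms.* By additivity, $\Omega_{\lambda+i}=\Omega_\lambda+i\Omega_1$ for $i\in\mathbb F_3$. The radicals of the three forms $\theta+\Omega_{\lambda+i}$ are eigenspaces of $\Omega_1^{-1}(\theta+\Omega_\lambda)$ for distinct eigenvalues. Their dimensions sum to at most $6k^2$. The average rank is therefore at least $4k^2$, giving $\kappa(\theta)\ge2k\ell$.

*Invariant forms.* Suppose $\theta$ is invariant under $R^j\ne1$, and put $\xi=\zeta^j$. We have $\gcd(L,q-1)=\gcd(k,q-1)=1$, since $q-1\equiv2\pmod k$. Hence $\xi\notin F$. Every proper subfield of $E$ lies in $F$, so $\xi$ generates $E$ over $\mathbb F_3$.

Split $V=V'\oplus V''$, where $V'$ contains the first coordinates of $a$ and $b$, and $V''$ contains the rest. The map $R^j$ fixes $V'$ pointwise and acts on $V''$ by $(a,b)\mapsto(\xi a,\xi^{-1}b)$. Since $R^j-1$ is invertible on $V''$, the summands are orthogonal for $\theta$. They are also orthogonal for every $\Omega_\lambda$.

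We bound the coranks on each summand separately. In both cases we use the fact that the determinant of a polynomial matrix vanishes at a point to order at least the corank there.

The space $V'$ has dimension $2k$ over $F$, and on it $\Omega_\lambda(v,v')=\Omega_1(\lambda v,v')$. The radical of $\theta+\Omega_\lambda$ is thus the kernel of $T+\lambda$, for a fixed $\mathbb F_3$-linear map $T$. After extension of scalars from $\mathbb F_3$ to $F$, the space splits into $k$ summands of dimension $2k$. On these, $\lambda$ acts as $\lambda,\lambda^3,\dots,\lambda^{3^{k-1}}$. The polynomial
$$\det\Big(T+\bigoplus_{i=0}^{k-1}t^{3^i}I_{2k}\Big)$$
is monic of degree $k(q-1)$. The coranks on $V'$ therefore sum to at most $k(q-1)$.

For $V''$, recall that every $\mathbb F_3$-bilinear form on $E\times E$ is uniquely
$$(a,b)\longmapsto\sum_{i=0}^{k^2-1}\operatorname{Tr}\big(c_i\,a\,b^{3^i}\big).$$
The equation $\xi^{3^i}=\xi$ forces $i=0$. The equation $\xi^{3^i}=\xi^{-1}$ forces $k^2\mid2i$, hence $i=0$ and $\xi^2=1$, which is impossible.

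Invariance thus excludes all terms pairing two $a$ coordinates or two $b$ coordinates. In the mixed terms it leaves only $i=0$. For some fixed $2\times2$ matrix $C$ over $E$, the form $\theta+\Omega_\lambda$ on $V''$ is consequently
$$\operatorname{Tr}\big(a'^\top W(\lambda)b-a^\top W(\lambda)b'\big),\qquad W(t)=C+\begin{pmatrix}t^3&t\\t&0\end{pmatrix}.$$
The polynomial $\det W(t)$ has degree at most three, and it is nonzero because its $t^2$ coefficient is $-1$. Each unit of corank of $W(\lambda)$ contributes $2k^2$ to the corank over $\mathbb F_3$. The coranks on $V''$ therefore sum to at most $6k^2$.

Together, these estimates give
$$\kappa(\theta)\ge\frac{\log3}{2}\Big(6k^2-k-\frac{6k^2}{q}\Big)=\Big(3k-\frac12-\frac{3k}{3^k}\Big)\ell\ge(3k-1)\ell.\qquad\square$$
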